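# A central limit theorem for the KPA model from one snapshot without group labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $K$-groups preferential attachment (KPA) model describes a growing network shaped by popularity and by homophily. Tian, Zhang and Jiang proved a $\sqrt T$ central limit theorem (CLT) for the maximum likelihood estimator of its parameters. Their theorem requires the order of all $T$ edges, the group of every node and the number of groups. We prove that none of this information is needed. From the final undirected, unlabelled multigraph we recover $K$ and construct an estimator of all the parameters that is asymptotically normal at the same rate $\sqrt T$. The result holds on the whole interior of the parameter space and yields confidence regions. It fails when there is no homophily or there are no edge-steps.

## 1. Introduction

Preferential attachment explains heavy-tailed degrees by letting new edges favour nodes that are already well connected [3, 4]. Homophily, the tendency to link within one's own group, is a second basic feature of social networks [5]. Tian, Zhang and Jiang [1] combined the two in the KPA model. A journal version is [2], and we use the theorem numbers of [1]. The parameters are the homophily parameter $\theta$, the group probabilities $p$ and the node arrival probability $q$.

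The main result of [1], Theorem 5, is a $\sqrt T$ CLT for the maximum likelihood estimator when the history and all group labels are observed. For a labelled snapshot, Theorem 6 of [1] gives consistency without a rate. The labels are hard to dispense with, because all groups have the same limiting degree distribution [1, Theorem 3].

Missing history and missing labels have been studied in related models. Snapshot estimators for models without groups appear in [6, 7]. Guo, Tang and Tang [8] prove consistency in a block model with observed labels and pose estimation with hidden labels as an open problem. Hajek and Sankagiri [9] recover labels when the arrival order is known. For recursive trees with hidden groups, Bhamidi et al. [10] derive consistent estimators from the degree distribution, and Ben-Hamou and Velona [11] treat a balanced variant. The closest works are those of Wang and Xu [12] and Wang and Wang [13]. They recover the groups of high-degree nodes from a snapshot, respectively in a planted forest model and under a separation condition on the degrees of neighbours. None of these results gives a CLT for the KPA model without labels and history.

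We prove such a CLT, with no loss in the rate. The groups of the largest nodes can be read from the numbers of edges between them, and we pass these labels down to smaller nodes by voting. To reach the rate $\sqrt T$ we continue down to nodes of bounded degree, where voting makes errors. A second difficulty is that the degree shares of the groups converge more slowly than $T^{-1/2}$ when $q(2-\theta)\le1$. We remove both biases by matching moments with an auxiliary model that has one extra vector parameter.

Several ideas come from earlier work. Spreading labels from hubs is used in [12, 14], and the matching step is a form of simulated moments [15, 16]. The proof uses approximation by finite-range statistics as in [17], Kurtz's differential equation method [18], and a coupling based on entropy in the manner of Marton [19].

Section 2 describes the model, and Section 3 states two results on its structure. Section 4 gives the estimator and the CLT. Section 5 treats the boundary cases, and Section 6 contains the proofs.

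## 2. Model

Node $i$ has group $g_i\in\{1,\dots,K\}$ and degree $d_i(t)$ in the graph $G_t$. Let $D_t^k$ be the total degree of group $k$, and put $N_t=\sum_kD_t^k$ and $P_t=D_t/N_t$. Step $t$ adds one edge.

- With probability $q$, its first end is a new node, which has group $k$ with probability $p_k$ (a *vertex-step*). Otherwise its first end is an old node chosen proportionally to degree (an *edge-step*).
- Its second end is an old node chosen proportionally to degree. The choice is made from all of $G_{t-1}$ with probability $\theta$, and from the group of the first end with probability $1-\theta$.

These are the probabilities in Lemmas 1–2 of [1]. Loops and multiple edges are kept.

The *type* of step $t$ is $Z_t=(v,k,l)$, where $v=1$ indicates a vertex-step and $k,l$ are the groups of the two ends. Given the past, $Z_t$ has law $\pi(\psi,P_{t-1})$, where $\psi=(\theta,p,q)$ and
$$\pi_{(v,k,l)}(\psi,x)=(qp_k)^v\big((1-q)x_k\big)^{1-v}\big(\theta x_l+(1-\theta)\mathbf 1_{\{k=l\}}\big).\tag{1}$$
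Given the type, the old ends are chosen independently within their groups, proportionally to degree.

**Assumption 1.** $K\ge2$, $\theta,q\in(0,1)$ and $p_k>0$ for all $k$. All these quantities are unknown.

**Assumption 2.** $G_0$ is a fixed finite graph with positive degrees in which every group occurs. Unpaired half-edges are allowed, so the initial graph of [1] is included.

**Assumption 3.** We observe only $T$ and the undirected multigraph $G_T$, with no labels and no times.

We write
$$a=1-\frac q2,\qquad \rho=\frac{q(2-\theta)}2,\qquad \kappa_{kl}=\theta+\frac{1-\theta}{p_k}\mathbf 1_{\{k=l\}}.$$
For $0<\varepsilon\le1/4$ and $p^\circ\in\mathbb R^K$, call $(\psi,p^\circ)$ *admissible* if $\theta,1-\theta,q,1-q$ and all $p_k$ exceed $\varepsilon$, and $\max_k|p_k-p_k^\circ|<\varepsilon^2/4$. Then $\varepsilon/2<\rho<1-\varepsilon$. The letters $c,C$ denote positive constants that depend only on $\varepsilon$.

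## 3. Asymptotic results

In this section $(\psi,p^\circ)$ is admissible. Let $V_T$ be the number of nodes and $A_{ij}$ the number of edges between $i$ and $j$. Let $R_*$ be the largest power of two not exceeding $T^{(3-V_T/T)/4}$. A *hub* is a node of degree greater than $R_*$.

**Theorem 1.** There is $c_1=c_1(\varepsilon)>0$ such that, with probability tending to one, every group contains at least two hubs, and all distinct hubs $i,j$ satisfy
$$|\hat\kappa_{ij}-\kappa_{g_ig_j}|\le T^{-c_1},\qquad\text{where }\ \hat\kappa_{ij}=\frac{2TA_{ij}}{d_i(T)d_j(T)}.$$

Since $\kappa_{kl}>1$ for $k=l$ and $\kappa_{kl}<1$ otherwise, Theorem 1 sorts the hubs into groups.

Now suppose that nodes of degree greater than $R$ have been given labels. For a node with degree in $(R/2,R]$, let $n_l$ count its edges to nodes of degree greater than $R$ labelled $l$. The *vote at level $R$* gives it the label $l$ if $l$ is the only index with $n_l>p_l^\circ\sum_jn_j$, and otherwise leaves it unlabelled. The node is *$R$-bad* if this vote, run with the true labels above $R$, does not return its group.

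**Theorem 2.** For large $T$ and all $2\le R\le T^{a-\varepsilon/5}$, the expected number of $R$-bad nodes is at most $CT\exp(-R^c)$.

## 4. Parameter estimation

### 4.1. The estimator

The estimator uses two constants. One is $\lambda=\min\{\varepsilon^2/50,c_1/3\}$. The other is a sufficiently large power of two $L=L(\varepsilon)$, fixed in the proof. If a step is undefined, return an arbitrary value.

**Step 1 (hubs).** Link two hubs when $\hat\kappa_{ij}>1$. Let $\hat K$ be the number of components, and label each hub by its component. Let $\check\theta$ be the average of $\hat\kappa_{ij}$ over pairs in different components, and $\bar\kappa_k$ its average over pairs in component $k$. Put $\check p_k=(1-\check\theta)/(\bar\kappa_k-\check\theta)$ and $\check q=V_T/T$. This defines a pilot estimator $\check\psi$. Below, $\hat K$ is used in place of $K$.

**Step 2 (tuning).** Let $n$ be the least positive integer with
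$$1/n\le\min\{\check\theta,1-\check\theta,\check q,1-\check q,\check p_1,\dots,\check p_{\hat K}\}+1/\log T.$$
Put $\varepsilon=1/(2n)$ and $p_k^\circ=(\varepsilon^2/8)\lfloor 8\varepsilon^{-2}\check p_k+1/\log T\rfloor$.

**Step 3 (voting).** Run the vote at the levels $R_*,R_*/2,\dots,2L$ in turn. Form the vector $S$ with the following coordinates:

- the number of nodes;
- for each $k$ and each $d\in\{L,2L\}$, the number of nodes labelled $k$ with degree greater than $d$;
- the number of edges whose ends are both labelled, with different labels.

**Step 4 (matching).** Let $\eta=(\psi,w)$, where $w\in\mathbb R^K$ and $\sum_kw_k=0$. The *auxiliary model* starts from one node of degree one in each group. Its types are independent, with
$$Z_t\sim\pi(\psi,x_t(\eta)),\qquad x_t(\eta)=p+\Pi\big((T/t)^\rho w\big),\tag{2}$$
where $\Pi$ is the projection onto the centred ball of radius $T^{-\lambda}$. Given the types, ends are chosen as in Section 2.

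For a graph with known groups, let $S^R$ be the vector of Step 3 when nodes of degree greater than $R$ get their true labels and voting starts at level $R$. Let $R_T$ be the largest power of two not exceeding $\exp((\log\log T)^2)$. Put $\mu_T(\eta)=E_\eta S^{R_T}/T$, with the expectation taken in the auxiliary model. This is a known continuous function. Define
$$(\hat\psi,\hat w)\in\arg\min\Big\{|S/T-\mu_T(\psi,w)|:\ |\psi-\check\psi|\le T^{-2\lambda},\ |w|\le T^{-2\lambda}\Big\}.$$

### 4.2. The central limit theorem

Let $\psi^*$ be the true parameter. The names of the groups are not identifiable, so we compare $\hat\psi$ with $\psi^*$ after matching each component of Step 1 with the group of its hubs. We drop the redundant coordinate $p_K$.

**Theorem 3.** Under Assumptions 1–3, $P(\hat K=K)\to1$ and
$$\sqrt T\,(\hat\psi-\psi^*)\xrightarrow{d}N(0,\Omega),$$
where $\Omega$ is positive definite and does not depend on $G_0$. If the data are generated at $\psi_T=\psi^*+u/\sqrt T$ for a fixed $u$, then $\sqrt T(\hat\psi-\psi_T)$ has the same limit.

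The proof defines $\Omega=\Omega(\psi^*;\varepsilon,p^\circ)$ for every admissible pair.

**Corollary 1.** With $\hat\Omega=\Omega(\hat\psi;\varepsilon,p^\circ)$,
$$\sqrt T\,\hat\Omega^{-1/2}(\hat\psi-\psi^*)\xrightarrow{d}N(0,I_{K+1}).$$

Thus $\sqrt T$ inference as in Theorem 5 and Corollary 2 of [1] is possible without the history, the labels or $K$. The covariance is obtained as a limit and not in closed form, and we do not claim efficiency. We have not made $\lambda$ and $L$ numerically explicit.

## 5. The boundary cases

If $\theta=1$, the law of the unlabelled graph does not depend on $K$ or $p$, so they cannot be estimated. The condition $q<1$ is also needed.

**Theorem 4.** Let $q=1$, and let $K$, $p$ and $G_0$ be known. For any $\alpha>0$, no estimator based on the unlabelled history $(G_t)_{t\le T}$ satisfies $T^\alpha(\hat\theta-\theta)\to0$ in probability for every $\theta\in(0,1)$.

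## 6. Proofs

We use the Azuma, McDiarmid, Efron–Stein and Pinsker inequalities [20] and the martingale CLT [21]. We also use Freedman's inequality [22]: for a martingale starting at zero with increments bounded by $b$, the probability of reaching absolute value $x$ while the predictable variation is at most $v$ is at most $2\exp\{-x^2/(2v+2bx)\}$.

An event is *overwhelming* if it fails with probability $O(\exp(-T^c))$. Unless stated otherwise, $O(\cdot)$, $o(\cdot)$ and "large $T$" may depend on $G_0$ and on other fixed quantities. In Sections 6.1–6.2 we omit stars on the true parameters.

### 6.1. The process of types

Put $t_0=\lceil T^{\varepsilon/10}\rceil$ and $\sigma_0=\varepsilon^2/50$. A *history* $z$ is a sequence of $T$ types. We also allow empty steps, which add nothing. Call $z$ *$\sigma$-regular* if, for all types $\tau$ and all $t_0\le t\le T$,
$$\big|\#\{j\le t:z_j=\tau\}-t\,\pi_\tau(\psi,p)\big|\le tT^{-\sigma}.$$

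**Lemma 1.** With overwhelming probability, $|P_t-p|\le t^{-\varepsilon/4}$ for $\sqrt{t_0}\le t\le T$, and $Z$ is $\sigma_0$-regular. Moreover $|P_T-p|=O_P(T^{-\min(\rho,1/2)}\log T)$, and for $1\le t\le T$,
$$E\big|P_t-p-(T/t)^\rho(P_T-p)\big|=O\big(T^{-1/2}(T/t)^{1-\varepsilon}\big),\tag{3}$$
$$E\big|P_T-E(P_T\mid Z_1,\dots,Z_t)\big|^2=O(1/t).\tag{4}$$

*Proof.* Under $\pi(\psi,x)$, the increment of $D$ has mean $2\rho p+2(1-\rho)x$, as computed in [1]. Hence, with bounded martingale differences $\xi_j$,
$$P_n-p=b_{t,n}(P_t-p)+\sum_{j=t+1}^nb_{j,n}\frac{\xi_j}{N_j},\qquad b_{t,n}=\prod_{j=t+1}^n\Big(1-\frac{2\rho}{N_j}\Big)=\Big(\frac tn\Big)^\rho e^{O(1/t)}.\tag{5}$$
This gives (4) and the order of $P_T-p$.

Since $\sum_{j\le n}(j/n)^{2\rho}j^{-2}=O(n^{-\varepsilon})$, Azuma's inequality gives the bound on $|P_t-p|$. Applied to the type counts, it then bounds their deviations by $O(t^{1-\varepsilon/4})$ for $t\ge t_0$, which gives regularity.

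For (3), take $n=T$ in (5), divide by $b_{t,T}$, and use $\sum_{t<j\le T}(j/t)^{2\rho}j^{-2}\le CT^{-1}(T/t)^{2-2\varepsilon}$. ∎

Given a history, the graph can be built from a *pointer forest*. Each step creates two half-edges with known groups. The half-edge of a new node is a *root*. Every other half-edge independently points to a uniformly chosen half-edge of its group that existed before its step. In each node of $G_0$, choose a root and let the other half-edges point to it. The nodes of $G_T$ are then the trees of the forest. We write $E_z$ for expectation given the history $z$. It involves no parameter.

### 6.2. Proofs of Theorems 1 and 2

By Lemma 1, both theorems follow from the next lemma with $\sigma=\sigma_0$.

**Lemma 2.** Fix $0<\sigma\le\sigma_0$. The conclusions of Theorems 1 and 2 hold conditionally on any $\sigma$-regular history, uniformly, with constants depending only on $\varepsilon$ and $\sigma$.

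*Proof.* All implied constants in this proof depend only on $\varepsilon$ and $\sigma$. We may assume that $R$ exceeds such a constant. Put
$$h=R^{\sigma/10},\qquad\chi=h^{-1/4},\qquad s=\lceil T(h/R)^{1/a}\rceil,\qquad\gamma=(T/s)^a.$$
Then $s\ge T^{\varepsilon/5}$, $\gamma=(R/h)(1+O(1/s))$ and $h^3T^{-\sigma/2}=o(\chi)$. The *volume* of a set of nodes is its total degree.

*Growth of degrees.* Let $c_j^k$ be the number of non-root half-edges of group $k$ created at step $j$. By regularity and summation by parts, for $t_0\le t\le n\le T$,
$$Q_k(t,n):=\prod_{j=t+1}^n\big(1+c_j^k/D_{j-1}^k\big)=(n/t)^a\big(1+O(T^{-\sigma/2})\big).$$
Let $X_n$ be the volume at time $n$ of a fixed set of group-$k$ nodes of $G_t$. Then $X_n/Q_k(t,n)$ is a martingale with increments bounded by 2. While it is at most $2y$, its conditional variance at step $n$ is at most $2y\{1/Q_k(t,n-1)-1/Q_k(t,n)\}$, and these bounds sum to at most $2y$. For $y\ge X_t$, Freedman's inequality therefore gives
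$$P\Big(\max_n|X_n/Q_k(t,n)-X_t|>\chi y\ \Big|\ G_t\Big)\le2e^{-c\chi^2y}.\tag{6}$$
The same calculation bounds the variance of this martingale by $X_t$.

Set $d_i(t)=0$ before the birth of $i$. Call $i$ *steady* if
$$|d_i(t)/Q_{g_i}(s,t)-d_i(s)|\le\chi\max\{d_i(s),h\}\qquad(s\le t\le T).$$
By (6), started at $s$ or at the birth of $i$ if that is later, this fails with probability at most $2e^{-c\sqrt h}$ given $G_s$. Also $E(d_i(T)^2\mid G_s)\le C\gamma^2(d_i(s)+1)^2$. By Cauchy–Schwarz, the expected number of nodes that are unsteady or have an unsteady neighbour is at most
$$E_z\sum_i(1+d_i(T))\mathbf 1_{\{i\text{ unsteady}\}}\le CRTe^{-c\sqrt h}.\tag{7}$$

Let $U_l^\pm$ be the set of group-$l$ nodes with $d_i(s)>(1\pm3\chi)h$. A steady node in $U_l^+$ has final degree greater than $R$. A steady group-$l$ node with final degree greater than $R$ lies in $U_l^-$.

*Volumes at time $s$.* Consider a group-$l$ node born at a time $t\in[t_0,s]$. Until its degree exceeds $3h$, its transition at step $j$ is within total variation $O(h^2/j^2)$ of a Yule process run for time $\log(1+c_j^l/D^l_{j-1})$. So it has degree $d\le3h$ at time $s$ with probability
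$$(t/s)^a\big(1-(t/s)^a\big)^{d-1}+O(T^{-\sigma/2}).$$
Sum over births, using regularity and $t_0/s=O(T^{-\sigma/2})$. Changing one pointer changes a degree count by at most 2, so McDiarmid's inequality applies. With overwhelming probability, for all $d\le3h$, the number of group-$l$ nodes of degree $d$ in $G_s$ is
$$s\big(p_lM_d+O(T^{-\sigma/2})\big),\qquad M_d=q\int_0^1x^a(1-x^a)^{d-1}dx.\tag{8}$$
We have $\sum_ddM_d=2$ and $\sum_{d>x}dM_d=c_qx^{1-1/a}(1+O(1/x))$ with $c\le c_q\le C$. Subtracting the small degrees from $D_s^l$ gives
$$\operatorname{vol}_s(U_l^\pm)=c_qp_l\,s\,h^{1-1/a}(1+O(\chi)).\tag{9}$$

*Edges between two sets.* Take disjoint sets of nodes of $G_s$, in groups $k$ and $l$, with volumes $x,y\ge h/3$. Suppose that $xy\gamma^2/T\ge h$. Let $X_t,Y_t$ be their later volumes. The number of edges added between them after time $s$ has compensator
$$\sum_{t>s}\big(\mathbf 1_{\{z_t=(0,k,l)\}}+\mathbf 1_{\{z_t=(0,l,k)\}}\big)\frac{X_{t-1}Y_{t-1}}{D^k_{t-1}D^l_{t-1}}.$$
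Use (6), regularity and $\pi_{(0,k,l)}(\psi,p)=(1-q)p_kp_l\kappa_{kl}$. Outside an event of probability $Ce^{-c\sqrt h}$, the compensator equals
$$(1+O(\chi))\,\frac{(1-q)\kappa_{kl}\,xy}{2s^{2a}}\int_s^Tt^{-q}dt=(1+O(\chi))\,\kappa_{kl}\frac{xy\gamma^2}{2T}.\tag{10}$$
By Freedman's inequality, the number of edges also has the form (10), outside an event of probability $Ce^{-c\sqrt h}$.

*Hubs.* The history determines $R_*$, and $T^{1/2+\varepsilon/5}\le R_*\le T^{a-\varepsilon/5}$. Take $R=R_*$. With overwhelming probability, all nodes are steady and (10) holds for all pairs of nodes with degrees at least $h/3$ at time $s$. Every hub is then such a node, and $d_i(T)=\gamma d_i(s)(1+O(\chi))$.

At most $x$ edges join the pair by time $s$. This is a fraction $O(hT/R^2)=O(\chi)$ of (10). Hence $\hat\kappa_{ij}=\kappa_{g_ig_j}+O(\chi)$. Finally, (8) with $d=\lceil2h\rceil$ gives at least two hubs in each group.

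*Votes.* Let $i$ have group $k$ and final degree in $(R/2,R]$. Suppose that $i$ and its neighbours are steady. Then $h/3\le d_i(s)\le2h$. Up to $2h$ earlier edges, $n_l$ lies between the numbers of edges added after time $s$ from $i$ to $U_l^+\setminus\{i\}$ and to $U_l^-\setminus\{i\}$.

When (9) and (10) hold, both numbers equal $p_l\kappa_{kl}(1+O(\chi))$ times a factor that does not depend on $l$. This factor is at least $cR^{2-1/a}\ge cR^\varepsilon$, so the earlier edges are negligible. Therefore
$$\frac{n_l}{\sum_jn_j}=\theta p_l+(1-\theta)\mathbf 1_{\{k=l\}}+O(\chi).$$
The main term is at least $p_l+\varepsilon^2$ for $l=k$, and at most $p_l-\varepsilon^2$ otherwise. So the vote is correct. By (7) and the failure probabilities of (9) and (10), the expected number of exceptions is at most $CT\exp(-R^c)$. ∎

### 6.3. Local statistics

Fix $R\ge2$ and $0<\delta<1/4$. A node is *light* if its final degree is at most $R$, and *heavy* otherwise. A step, half-edge or node is *late* if it is created after time $\delta T$.

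Form a graph on the half-edges with two kinds of links: one joins the two halves of an edge, and the other joins half-edges of the same light node. Mark each half-edge by its group and by whether it is a root, a first end, late, or in a light node.

A *local statistic* is a sum $F=\sum_ef_e$ over half-edges, where $|f_e|\le1$ and $f_e$ is a fixed function of the marked ball of radius $r$ around $e$. Its *size* is $m=R^{r+2}$, and we always have $m=T^{o(1)}$. It has *density at most $\nu$* if $E_z\#\{e:f_e\ne0\}\le\nu T$ for every $(\lambda/3)$-regular $z$, for both the true and the auxiliary initial graph. Given such $m$ and $\nu$, write
$$\bar\nu=m\nu+T^{-\lambda/3},\qquad\|F\|=m\bar\nu^{\varepsilon/4},\qquad M(z)=E_zF.$$

**Lemma 3.**

(a) For any history, changing one step or exchanging the two initial graphs changes $M$ by $O(m\log T)$.

(b) If $z$ is $(\lambda/3)$-regular, then $\operatorname{Var}_zF\le C\|F\|^2T$.

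(c) Let $z^-$ be $z$ with a step $t\ge2t_0$ emptied. If both histories are $(\lambda/3)$-regular, then
$$|M(z)-M(z^-)|\le C\|F\|(T/t)^{\varepsilon/2}.$$

*Proof.* If two forests differ in $n$ pointers or half-edges, they differ in at most $Cn$ nodes. Marks and links change only at the added or removed half-edges and in those of these nodes that are light. Hence $F$ changes by at most $Cmn$.

(a) The $i$th half-edge of a group has at least $\max(1,i-2)$ possible targets. Inserting or deleting a bounded number of half-edges therefore forces $O(\log T)$ pointer changes on average.

For the other parts, define a *certificate* for $e$ as a set obtained by taking, for each half-edge in the ball of $e$,

- its whole node, if that node is light;
- a pointer-connected set of $R+1$ half-edges containing it, if that node is heavy.

A certificate has at most $Cm$ members. The value $f_e$ is preserved by any modification that deletes no member, alters no pointer between members, and creates no pointer to a member. Let $\mathcal C$ denote a union of certificates, one for each $e$ with $f_e\ne0$. Then $E_z|\mathcal C|\le C\bar\nu T$.

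(b) Resample the pointer of a half-edge $e$ created at step $t>t_0$. If $F$ changes, some summand that is nonzero before or after the resampling changes. By symmetry, this has probability at most
$$2P(e\in\mathcal C)+C\min(1,\bar\nu T/t).$$
Summing over $e$, including the first $t_0$ steps, gives at most $CT\bar\nu^{\varepsilon/2}$. Now apply the Efron–Stein inequality.

(c) Let $X$ be the pair of half-edges of step $t$. Couple the forests $\omega$ for $z$ and $\omega^-$ for $z^-$ by deleting $X$ and giving its children fresh uniform pointers. Equivalently, start from $\omega^-$, give the non-roots of $X$ uniform pointers, and independently redirect each later pointer to $X$ with the appropriate probability, which is at most $C/t$. The number $Y$ of children of $X$ satisfies $EY^2\le C\ell^2$, where $\ell=1+\log(T/t)$.

Put $\beta=(\bar\nu T/t)^{1/2}$. We claim that
$$P\big(F(\omega)\ne F(\omega^-)\big)\le C\ell\beta.\tag{11}$$
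We may assume $\beta\le1/4$. By the second description of the coupling, a nonzero summand of $\omega^-$ changes with probability at most $CE|\mathcal C(\omega^-)|/t\le C\beta^2$.

For the summands of $\omega$, call a step *pivotal* if, for some $e$ with $f_e\ne0$, it meets every certificate for $e$. The expected number of pivotal steps is at most $C\bar\nu T$. Choose an interval of length $\beta t$ adjacent to $t$, inside $[t_0,T]$ and on the same side of $\delta T$. Since $\beta\ge T^{-\lambda/6}$, regularity shows that it contains at least $c\beta t$ steps $t'$ with $z_{t'}=z_t$.

For each such $t'$, consider the event that

- the later of the steps $t,t'$ points only to half-edges older than both, and
- no step between them points to the earlier one.

This event has probability at least $1-C\beta$. On it, exchanging the times of the two steps is an involution that preserves the marked forest up to isomorphism. It also preserves probability, because all forests are equally likely given $z$. Thus $P(t\text{ pivotal})\le P(t'\text{ pivotal})+C\beta$. Averaging over $t'$ gives
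$$P(t\text{ pivotal})\le C\bar\nu T/(\beta t)+C\beta\le C\beta.$$

If $t$ is not pivotal, choose $\mathcal C(\omega)$ disjoint from $X$. The fresh pointers hit it with probability at most $E[Y\min(1,C|\mathcal C|/t)]\le C\ell\beta$, by Cauchy–Schwarz. This proves (11).

Finally, $|F(\omega)-F(\omega^-)|\le Cm(1+Y)$. Another use of Cauchy–Schwarz gives
$$|M(z)-M(z^-)|\le Cm\ell\min(1,\ell\beta)^{1/2}\le Cm\ell^2\beta^{\varepsilon/2}\le C\|F\|(T/t)^{\varepsilon/2}.\qquad∎$$

We now compare the KPA model with the auxiliary model. Put
$$\mathcal U_T=\{(\psi,w):|\psi-\psi^*|\le2T^{-2\lambda},\ |w|\le T^{-2\lambda}\},\qquad\mu_T^F(\eta)=E_\eta F/T.$$
Let $w_T=P_T-p^*$ if this vector has norm at most $T^{-2\lambda}/2$, which is an overwhelming event, and let $w_T=0$ otherwise. Put $\eta_T=(\psi^*,w_T)$.

**Lemma 4.** For a local statistic $F$ and $\eta,\eta'\in\mathcal U_T$,
$$|\mu_T^F(\eta)-\mu_T^F(\eta')|\le C\|F\|\,|\eta-\eta'|+O(T^{-3/4}).\tag{12}$$
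In the KPA model,
$$E\big|F(G_T)/T-\mu_T^F(\eta_T)\big|=O\big(\|F\|T^{-1/2}+T^{-3/4}\big).\tag{13}$$
The implied constants do not depend on $F$.

*Proof.* With overwhelming probability, the true history and any auxiliary history with parameter in $\mathcal U_T$ are $(\lambda/2)$-regular. Given two such histories $z,z'$, pass from one to the other through the hybrids $(z_1,\dots,z_t,z'_{t+1},\dots,z'_T)$. For $t\ge t_0$ these are $(\lambda/3)$-regular, even with one step changed or emptied. Lemma 3(a,c) gives
$$|M(z)-M(z')|\le C\|F\|\sum_{t\ge2t_0}(T/t)^{\varepsilon/2}\mathbf 1_{\{z_t\ne z_t'\}}+O(T^{1/4}),\tag{14}$$
and this also covers a change of initial graph.

By (2), the laws of step $t$ under $\eta$ and $\eta'$ differ in total variation by at most $C|\eta-\eta'|(T/t)^{1-\varepsilon}$. Coupling them and using (14) proves (12).

For (13), we must handle the dependence of $\eta_T$ on the history. Round the first $K-1$ coordinates of $w_T$ to multiples of $T^{-1/2}$, keep the sum zero, and call the result $W$. Let $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$. An integer variable with variance $v$ has entropy $O(\log(2+v))$. So (4) and the chain rule for mutual information give
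$$\sum_{j>t}I(Z_j;W\mid\mathcal F_{j-1})\le H(W\mid\mathcal F_t)=O\big(1+\log(T/t)\big).$$
Let $\Delta_j$ be the expected total variation distance between the laws of $Z_j$ given $(\mathcal F_{j-1},W)$ and given $\mathcal F_{j-1}$. By Pinsker's inequality and Cauchy–Schwarz,
$$\sum_{t<j\le\min(2t,T)}\Delta_j=O\Big(\sqrt{t\,(1+\log(T/t))}\Big).\tag{15}$$

Draw $W$ first. Then successively draw $(Z_t,Z_t')$ from a maximal coupling of the law of $Z_t$ given $(\mathcal F_{t-1},W)$ and the law $\pi(\psi^*,x_t(\psi^*,W))$. The pair $(Z,W)$ has its original law. Given $W$, the history $Z'$ follows the auxiliary model at $(\psi^*,W)$.

For $t\ge2t_0$, the vector $P_{t-1}-p^*$ is fixed by the contraction $\Pi$ with overwhelming probability. Hence (3) gives
$$P(Z_t\ne Z_t')\le\Delta_t+O\big(T^{-1/2}(T/t)^{1-\varepsilon}\big).$$
Summing (15) over dyadic blocks yields $\sum_{t\ge2t_0}(T/t)^{\varepsilon/2}P(Z_t\ne Z_t')=O(\sqrt T)$.

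Each of the following differences now has $L^1$ norm $O(\|F\|\sqrt T+T^{1/4})$:

- $F-M(Z)$, by Lemma 3(b);
- $M(Z)-M(Z')$, by (14);
- $M(Z')-T\mu_T^F(\psi^*,W)$, by the Efron–Stein inequality given $W$, Lemma 3(a,c) and $\sum_t(T/t)^\varepsilon\le CT$;
- $T\mu_T^F(\psi^*,W)-T\mu_T^F(\eta_T)$, by (12).

Adding them proves (13). ∎

### 6.4. Finite patterns

The *pattern* of a connected set $A$ of nodes is the isomorphism class of the edges meeting $A$, with their types and orientations, after the ends outside $A$ have been detached from each other. Let $N_H$ count the connected sets of late nodes with pattern $H$. A *pattern statistic* is a fixed, possibly vector-valued, linear combination of finitely many $N_H$ and of the numbers of late steps of each type.

**Lemma 5.** For a pattern statistic $F$ there are matrices $J_F$ and $\Sigma_F$, continuous in $\psi^*$ and independent of $G_0$, such that
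$$\mu_T^F(\eta)-\mu_T^F(\eta')=J_F(\eta-\eta')+o(|\eta-\eta'|)+o(T^{-1/2})\quad\text{uniformly on }\mathcal U_T,\tag{16}$$
$$\sqrt T\big(F(G_T)/T-\mu_T^F(\eta_T)\big)\xrightarrow{d}N(0,\Sigma_F).\tag{17}$$

*Proof.* Let $Y_t$ collect $D_t$, the late type counts, and the counts $N_H(t)$ of all patterns with volume up to a fixed bound. Each node lies in a bounded number of counted sets, so $Y$ has bounded increments. We claim that in both models, for late $t$,
$$E(Y_t-Y_{t-1}\mid\text{past})=\varphi(Y_{t-1}/T,\pi_t)+O(1/T).\tag{18}$$
Here $\pi_t$ is the conditional law of $Z_t$, and $\varphi$ is a polynomial in its arguments and in the ratios $T/D^k_{t-1}$. These ratios stay bounded on an overwhelming event determined at time $\lfloor\delta T\rfloor$, on which we work.

A set $A$ contributes to the increment only if the new edge meets it. Removing this edge and its new node, if any, leaves zero, one or two connected pieces of $A$.

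- With zero pieces, $A$ is the new node, and the probability is a coordinate of $\pi_t$.
- With one piece, a specified old end of a step of type $\tau$ lands on a given node $i$ of the appropriate group $k$ with probability $\pi_t(\tau)d_i/D^k$. Both ends land in the piece with probability $O(T^{-2})$. Summing over pieces gives a term linear in the counts, with error $O(1/T)$.
- With two pieces, the step joins given nodes $i,j$ with probability $\pi_t(\tau)d_id_j/(D^kD^l)$. Only $O(T)$ pairs of counted sets overlap or are adjacent. Summing gives a quadratic term, with error $O(1/T)$.

This proves (18). A product of two increments is a sum over pairs of sets meeting the new edge, and their union is connected and of bounded volume. So the same enumeration expresses the conditional covariances through counts of larger patterns, up to $O(1/T)$.

Let $y$ solve $y'=\varphi(y,\pi)$ with $y(\delta)=Y_{\lfloor\delta T\rfloor}/T$. In the auxiliary model take $\pi=\pi(\psi,p+ws^{-\rho})$ at time $s$, since $\Pi$ is inactive at late times. In the KPA model take $\pi=\pi(\psi^*,D/\sum_kD^k)$. The gain of $N_H$ involves only smaller patterns, and its loss is linear in $N_H$. Hence the solution exists on $[\delta,1]$.

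Doob's and Gronwall's inequalities give $E\max_t|Y_t/T-y(t/T)|^2=O(1/T)$. Expanding $\varphi$ to first order around $y$ then gives
$$Y_T/T=y(1)+\frac1T\sum_{t>\delta T}\Phi(t/T)\zeta_t+O_{L^1}(1/T).\tag{19}$$
Here $\zeta_t$ are the martingale differences of $Y$, and $\Phi(s)$ is the propagator of the linearized equation from $s$ to 1.

Let $\Psi(x,\eta)$ be the value of $F/T$ given by the auxiliary equation started from $D/T=x$. It is a smooth function. Put
$$x(\eta)=2\delta(p+w\delta^{-\rho}),\qquad\mu(\eta)=\Psi(x(\eta),\eta),\qquad J_F=\mu'(\psi^*,0).$$
From this initial value, the degree coordinate of the solution is
$$D(s)=2s(p+ws^{-\rho}).\tag{20}$$
For $\psi=\psi^*$, the same trajectory therefore solves the equation of the KPA model.

In the auxiliary model, $D_{\lfloor\delta T\rfloor}/T$ has variance $O(1/T)$ and mean $x(\eta)+e_T(\eta)+O(1/T)$, where
$$e_T(\eta)=2(1-\rho)\Big\{\frac1T\sum_{t\le\delta T}\Pi\big((T/t)^\rho w\big)-\int_0^\delta ws^{-\rho}ds\Big\}.$$
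By (19),
$$\mu_T^F(\eta)=\Psi\big(x(\eta)+e_T(\eta),\eta\big)+O(1/T).$$
The projection acts only when $t/T<(|w|T^\lambda)^{1/\rho}\le T^{-\lambda}$. So $e_T$ and its Lipschitz constant tend to zero uniformly on $\mathcal U_T$, which proves (16). Moreover,
$$|e_T(\eta)|=O\big(|w|T^{\rho-1}+|w|^{1/\rho}T^{\lambda/\rho}\big).$$
Lemma 1, together with $\rho<1-\varepsilon$ and $\lambda/\rho\le\varepsilon/25$, gives $e_T(\eta_T)=o_P(T^{-1/2})$. Thus $\mu_T^F(\eta_T)=\mu(\eta_T)+o_P(T^{-1/2})$.

In the KPA model put $w^\delta=\delta^\rho(P_{\lfloor\delta T\rfloor}-p^*)$, which tends to zero in probability. The propagator in (19) converges uniformly to a deterministic limit. So do the conditional covariances, by the approximation above applied to larger patterns. By (19), (20) and the martingale CLT,
$$\sqrt T\big(F/T-\mu(\psi^*,w^\delta),\ w_T-w^\delta\big)\xrightarrow{d}(\xi,\xi'),$$
a centred Gaussian vector. Its covariance is continuous in $\psi^*$ and does not involve $G_0$. The limit in (17) is $\xi-\partial_w\mu(\psi^*,0)\xi'$. ∎

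We apply these lemmas to vectors coordinate by coordinate. The statistic $S^R$ is local, with lightness threshold $2R$ and radius at most $C\log R$.

We approximate it by a pattern statistic as follows. For a set $B$ of light nodes, let $f_e(B)$ be the value of the summand when only the nodes of $B$ are declared light. By Möbius inversion,
$$f_e=\sum_Ac_e(A),\qquad c_e(A)=\sum_{B\subset A}(-1)^{|A\setminus B|}f_e(B),$$
where $A$ runs over sets of light nodes. For $A\ne\emptyset$, the coefficient vanishes unless $A$ is connected, meets the edge of $e$, and lies within bounded distance of it. For a set of late nodes, it is determined by the pattern of $A$ and the position of $e$.

Keep the terms $c_e(\emptyset)$ with $e$ late, and the terms in which $A$ is a nonempty set of late nodes. Their sum is a pattern statistic $S^{R,\delta}$. The discarded terms occur only within bounded distance of a half-edge that is not late. Hence $S^R-S^{R,\delta}$ is a constant multiple of a local statistic of density $O(\delta)$, and the multiple and the size do not depend on $\delta$.

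**Lemma 6.** If $L\ge C$ and $\delta$ is small enough given $L$ and $\varepsilon$, then $|J_{S^{L,\delta}}v|\ge cL^{-C}|v|$ for every direction $v$ in the space of $\eta$.

*Proof.* The vector $S^{L,\delta}$ counts three kinds of objects:

- late nodes;
- late nodes of group $k$ with degree greater than $d\in\{L,2L\}$;
- late edges between different groups with neither end at a late node of degree at most $L$.

It is local of size at most $L^C$, so $|J_{S^{L,\delta}}|\le CL^C$ by (12). The first coordinate of $\mu$ is $(1-\delta)q$.

In the limiting equation, a group-$k$ node of degree $d$ gains an edge at rate $d\,(D_k'(s)-qp_k)/D_k(s)$, with $D$ given by (20). This is a time-changed Yule process, so the node coordinates are
$$\mu_{k,d}=qp_k\int_\delta^1\big(1-e^{-\Lambda_k(s)}\big)^dds,\qquad\Lambda_k(s)=\int_s^1\frac{D_k'(u)-qp_k}{D_k(u)}\,du.$$
At $w=0$ we have $\Lambda_k(s)=-a\log s$, and differentiation gives
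$$\partial_\theta\mu_{k,d}=0,\qquad\partial_{p_k}\mu_{k,d}=qI_d,\qquad\partial_{w_k}\mu_{k,d}=-q\,\frac{1-\theta}{2-\theta}\,\tilde I_d,$$
where
$$I_d=\int_\delta^1(1-s^a)^dds,\qquad\tilde I_d=d\int_\delta^1(1-s^a)^{d-1}s^a(s^{-\rho}-1)\,ds.$$
For $\delta=0$ these are beta integrals. Uniformly over admissible parameters, as $d\to\infty$,
$$I_d\sim\Gamma(1+1/a)\,d^{-1/a},\qquad\tilde I_d\sim a^{-1}\Gamma\big(1+(1-\rho)/a\big)\,d^{-(1-\rho)/a}.$$
Since $\rho>\varepsilon/2$, it follows that $I_L\tilde I_{2L}-I_{2L}\tilde I_L\ge cL^{-4}$ for large $L$ and small $\delta$.

For the edge coordinate at $w=0$, classify late edges by their type and by the degrees of their ends. Treat all degrees above $L$ and all nodes that are not late as one absorbing class. In the limiting equation the two ends move independently, from $d$ to $d+1$ at rate $ad/s$. Their initial laws, given the kind of step, depend on neither the groups nor $\theta$. A step of either kind joins different groups with probability $\theta(1-\sum_kp_k^2)$. So this coordinate equals
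$$\theta\Big(1-\sum_kp_k^2\Big)E_\delta(q),\qquad\text{with }E_\delta(q)\ge\int_\delta^1(1-s^a)^{2L}ds\ge cL^{-2}.$$

The vector $J_{S^{L,\delta}}v$ therefore determines first $v_q$, then each pair $(v_{p_k},v_{w_k})$, and then $v_\theta$. Each stage loses a factor of at most $CL^C$. ∎

### 6.5. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* By Theorem 1, with probability tending to one, $\hat K=K$, the hubs are correctly grouped, and $\check\psi$ has polynomially small error. The shifts by $1/\log T$ then make $\varepsilon$ and $p^\circ$ equal to deterministic values for which $(\psi^*,p^\circ)$ is admissible. Fix these values.

Theorem 1 now gives $|\check\psi-\psi^*|=O_P(T^{-3\lambda})$. By Theorem 2, with probability tending to one there is no $R$-bad node at any level $R_T<R\le R_*$. On this event $S=S^{R_T}$.

A summand of $S^R-S^{R/2}$ vanishes unless an $R$-bad node lies within distance $C\log R$. This statistic has size $m\le\exp(C\log^2R)$, which is $T^{o(1)}$ for $R\le R_T$. By Lemma 2 with $\sigma=\lambda/3$, its density is at most $Cm\exp(-R^c)$. So for fixed $R\ge L$, summing over powers of two,
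$$\sum_{R<R'\le R_T}\|S^{R'}-S^{R'/2}\|\le C\exp(-R^c)+o(1).\tag{21}$$

Given $\alpha>0$, choose $R$ large and then $\delta$ small, and put $F_\alpha=S^{R,\delta}$. Apply Lemma 4 to $S^R-S^{R,\delta}$ and to each term of (21). For large $T$, the remainder $B=S^{R_T}-F_\alpha$ satisfies
$$|\mu_T^B(\eta)-\mu_T^B(\eta')|\le\alpha|\eta-\eta'|+o(T^{-1/2}),\qquad\sqrt T\,E|B/T-\mu_T^B(\eta_T)|\le\alpha.\tag{22}$$

The first bound, used for increments of order $T^{-2\lambda}$, shows that the matrices $J_{F_\alpha}$ are Cauchy as $\alpha\to0$. The second shows that the laws $N(0,\Sigma_{F_\alpha})$ are Cauchy in the bounded Lipschitz metric. Call the limits $J$ and $N(0,\Sigma)$. Lemma 5 and (22) then give
$$\mu_T(\eta)-\mu_T(\eta')=J(\eta-\eta')+o(|\eta-\eta'|)+o(T^{-1/2})\quad\text{uniformly on }\mathcal U_T,\tag{23}$$
$$\sqrt T\,y_T\xrightarrow{d}N(0,\Sigma),\qquad\text{where }y_T=S/T-\mu_T(\eta_T).\tag{24}$$

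By (12) and (21) with $R=L$, we have $\limsup_{\delta\to0}|J-J_{S^{L,\delta}}|\le C\exp(-L^c)$. Choose $L(\varepsilon)$ so large that Lemma 6 applies and this bound is less than half of $cL^{-C}$ there. Then $J$ is injective. Let $J^+$ be its least-squares left inverse.

With probability tending to one, the search region of Step 4 lies in $\mathcal U_T$ and contains both $\eta_T$ and $\eta_T+J^+y_T$. Put $\hat v=(\hat\psi,\hat w)-\eta_T$. Comparing the criterion with its value at $\eta_T$, and using (23) and (24), gives $\hat v=O_P(T^{-1/2})$. Comparing it with its value at $\eta_T+J^+y_T$ gives
$$|y_T-J\hat v|\le|y_T-JJ^+y_T|+o_P(T^{-1/2}).$$
By Pythagoras' theorem, $\hat v=J^+y_T+o_P(T^{-1/2})$. The $\psi$-part of $\eta_T$ is exactly $\psi^*$. The CLT follows, with $\Omega$ the $\psi$-block of $J^+\Sigma(J^+)^{\top}$.

If the data are generated at $\psi_T=\psi^*+u/\sqrt T$, replace $\psi^*$ by $\psi_T$ in the definitions of $w_T$ and $\eta_T$. The histories remain regular, the tuning values are the same, and the bounds of Lemmas 1 and 4 are uniform. The coefficients in (19) have the same limits. So the same CLT holds.

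It remains to show that $\Omega$ is positive definite. By (1), the type probabilities at $\psi_T$ and at $\psi^*$ have ratio $1+O(|u|/\sqrt T)$. The Kullback–Leibler divergence between the laws of the full labelled histories is therefore $O(|u|^2)$. Suppose that $u^{\top}\Omega u=0$ for some $u\ne0$, which we may take small. Then $\sqrt T\,u^{\top}(\hat\psi-\psi^*)$ tends to $0$ under $\psi^*$ and to $|u|^2$ under $\psi_T$. This contradicts Pinsker's inequality. ∎

The divergence bound also shows that no estimator can improve on the rate $\sqrt T$ locally uniformly, even with the full data.

*Proof of Corollary 1.* Hold $\varepsilon$ and $p^\circ$ fixed. The bounds (22) are uniform over the open set of $\psi^*$ for which $(\psi^*,p^\circ)$ is admissible. So $J_{F_\alpha}$ and $N(0,\Sigma_{F_\alpha})$ converge uniformly on this set. They are continuous by Lemma 5, and hence so are $J$, $\Sigma$ and $\Omega$. Apply Theorem 3 and Slutsky's lemma. ∎

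### 6.6. Proof of Theorem 4

Let $\mathbb Q_\theta$ be the law of the unlabelled history. Given the labelled past, the node arriving at time $t+1$ joins a node $i$ of group $k$ with probability
$$\frac{d_i(t)}{N_t}\Big(\theta+(1-\theta)\frac{p_k}{P_t^k}\Big).$$
Under $\mathbb Q_1$ this probability is $d_i(t)/N_t$, which does not involve labels. The chain rule, convexity and the $\chi^2$ bound give
$$\mathrm{KL}(\mathbb Q_\theta\|\mathbb Q_1)\le(1-\theta)^2\sum_{t<T}E\sum_k\frac{(P_t^k-p_k)^2}{P_t^k}.$$

We always have $P_t^k\ge1/N_t$. Also $P_t^k\ge p_k/4$ outside an event of exponentially small probability, since $D_t^k$ dominates a $\mathrm{Bin}(t,p_k)$ variable. As $2\rho=2-\theta$, formula (5) gives $E|P_t-p|^2=O(1/((1-\theta)t))$ uniformly in $\theta$. Hence, for a constant $C_0$ not depending on $\theta$,
$$\mathrm{KL}(\mathbb Q_\theta\|\mathbb Q_1)\le C_0(1-\theta)\log T.$$

Suppose that an estimator as in the theorem exists, and draw $\theta$ uniformly from $(1-\beta,1)$. By dominated convergence, the event $|\hat\theta-\theta|\le T^{-\alpha}$ has probability tending to one. If the data are instead drawn from $\mathbb Q_1$ independently of $\theta$, its probability is at most $2T^{-\alpha}/\beta$. The data processing inequality gives $(\alpha-o(1))\log T\le C_0\beta\log T$, which is false for $\beta<\alpha/C_0$. ∎
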